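\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}

\begin{document}

\sloppy

\title{A Short Proof of the Frolov--Rybin Bound for Type-1 Quasi-Cyclic LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the Frolov--Rybin bound $(m+1)\,k!\,\ell^{m-k}$ on the minimum distance of a binary \mbox{type-$1$} quasi-cyclic low-density parity-check (QC LDPC) code whose $m\times n$ weight matrix, $n>m$, has no zero column. A non-zero codeword of small weight is found by differentiating a vanishing product. The proof needs neither determinants nor a case distinction.
\end{abstract}

\section{Introduction}
This paper deals with upper bounds on the minimum distance of binary QC LDPC codes \cite{MD,F}. These are LDPC codes \cite{G} whose parity-check matrix is an $m\times n$ array of circulants. For $n>m$ their distance is bounded in terms of the weights of the circulants, however large the circulants are.

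In \cite{MD} the bound $(m+1)!$ is obtained for arrays in which every circulant has weight one. In \cite{K} this value is shown to be attained for all $2\le m<n$. In \cite{SV} arbitrary weights are treated by means of permanents, and in \cite{BS} these results are extended to punctured codes. In \cite[Theorem~2]{FR} Frolov and Rybin prove the bound $(m+1)\,k!\,\ell^{m-k}$ for \mbox{type-$1$} codes, where $k$ and $\ell$ depend on the column weights only. All these upper bounds rest on one construction: a codeword is assembled from $m\times m$ minors and is verified by cofactor expansion. This codeword may be zero, and then a second argument is required (see \cite[Theorem~8]{SV} and \cite[Theorem~9]{BS}). In \cite{FR} one finds a non-zero minor of the largest order, repeats the construction on a submatrix, checks the remaining rows and estimates the weight again.

We prove the Frolov--Rybin bound in one pass. As the bound requires, $n>m$ and zero columns are excluded (see Remark~\ref{rem_full}). We write the columns as linear forms in variables whose squares are zero, multiply them until the product first vanishes, and differentiate. The product rule gives all the parity checks at once, and the word obtained is non-zero because the preceding product was.

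The tool is classical. Our ring is the exterior algebra in characteristic two, the derivatives are its contractions, and it is well known that a vanishing exterior product yields a linear dependence \cite[Ch.~III]{B}. Commuting variables with zero squares are also a known way to handle permanents \cite{FM}. The term count and the final passage to the average weight follow \cite{FR}. Our contribution is to put these ideas together so that the determinant lemma and the degenerate case both drop out. No result of the cited works is used in the proof.

Section~\ref{sect2} fixes the notation. Section~\ref{sect3} contains the proof and some remarks on it.

\section{Preliminaries}\label{sect2}
All codes below are binary. Let $n>m\ge1$ and $s\ge1$. A QC LDPC code $\mathcal C$ of length $ns$ has a parity-check matrix $\mathbf H=[\mathbf P_{i,j}]$ made of $m\times n$ circulants of size $s\times s$. Its \emph{weight matrix} $\mathbf H^{(W)}$ has in position $(i,j)$ the number of ones in a column of $\mathbf P_{i,j}$. The code is of \emph{type $w$} if these numbers are at most $w$.

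As usual, we identify $\mathbf P_{i,j}$ with the element $p_{i,j}$ of the ring
\[
\mathcal R=\F_2[x]/(x^s-1)
\]
whose coefficients form the first column of $\mathbf P_{i,j}$, and we write $\mathbf H(x)=[p_{i,j}]$. For a \mbox{type-$1$} code each $p_{i,j}$ is zero or a power of $x$. A word of length $ns$, cut into $n$ blocks, becomes a vector $\mathbf c=(c_1,\ldots,c_n)\in\mathcal R^n$. It belongs to $\mathcal C$ exactly when
\begin{equation}\label{checks}
\sum_{j=1}^{n}p_{i,j}\,c_j=0,\qquad i=1,\ldots,m.
\end{equation}
Its Hamming weight $\|\mathbf c\|$ is the total number of monomials in $c_1,\ldots,c_n$. The least weight of a non-zero codeword is denoted by $D(\mathcal C)$.

Let us take one variable for each row of $\mathbf H(x)$ and form the commutative ring
\[
\mathcal A=\mathcal R[z_1,\ldots,z_m]/(z_1^2,\ldots,z_m^2).
\]
Every $f\in\mathcal A$ is in a unique way a sum of distinct monomials $x^az_I$, where $0\le a<s$, $I\subseteq\{1,\ldots,m\}$ and $z_I=\prod_{i\in I}z_i$. We write $\|f\|$ for the number of these monomials. Empty products are equal to $1$.

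Since $2=0$, the formal derivative $\partial_i=\partial/\partial z_i$ satisfies $\partial_i(z_t^2f)=z_t^2\,\partial_if$ for every $t$ and every polynomial $f$. Hence $\partial_i$ is well defined on $\mathcal A$ and obeys the usual product rule there.

\section{Minimum code distance}\label{sect3}
We begin with the construction of a codeword. The $j$-th column of $\mathbf H(x)$ is represented by the linear form
\[
v_j=p_{1,j}z_1+\cdots+p_{m,j}z_m\in\mathcal A .
\]
We have $v_1\cdots v_{m+1}=0$, because each term of this product repeats one of the $m$ variables. Let $r$, $1\le r\le m+1$, be the \emph{least} number for which $v_1\cdots v_r=0$, and put
\[
q_j=v_1\cdots v_{j-1}\,v_{j+1}\cdots v_r,\qquad j=1,\ldots,r.
\]

\begin{lemma}\label{CW}
The code $\mathcal C$ contains a non-zero word of weight at most $\|q_1\|+\cdots+\|q_r\|$.
\end{lemma}
\begin{proof}
Apply $\partial_i$ to the equality $v_1\cdots v_r=0$. As $\partial_iv_j=p_{i,j}$, we get
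\begin{equation}\label{leibniz}
\sum_{j=1}^{r}p_{i,j}\,q_j=0,\qquad i=1,\ldots,m.
\end{equation}
By the choice of $r$ we have $q_r=v_1\cdots v_{r-1}\ne0$, so some $z_I$ has a non-zero coefficient in $q_r$. Let $c_j\in\mathcal R$ be the coefficient of this $z_I$ in $q_j$ for $j\le r$, and let $c_j=0$ for $j>r$. Then $c_r\neq0$ and $\|\mathbf c\|\le\sum_j\|q_j\|$. Taking the coefficient of $z_I$ in (\ref{leibniz}) gives (\ref{checks}).
\end{proof}

\begin{example}
Let $0\le a,b<s$ and
\[
\mathbf H(x)=\left[\begin{array}{ccc}1&1&1\\1&x^a&x^b\end{array}\right],
\]
so that $v_1v_2=(1+x^a)z_1z_2$. For $a\ne0$ we have $r=3$, and the coefficients of $z_1z_2$ form the codeword $(x^a+x^b,\,1+x^b,\,1+x^a)$. For $a=0$ we have $r=2$, and the coefficients of $z_1$ form the codeword $(1,1,0)$. This includes $a=b=0$, where all the $2\times2$ minors vanish.
\end{example}

Let $l_j$ be the sum of the $j$-th column of $\mathbf H^{(W)}$. Reordering the columns does not change $D(\mathcal C)$, so we may assume that $l_1\le\cdots\le l_n$.

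\begin{theorem}[Frolov and Rybin, \cite{FR}]\label{main}
Suppose that the $m\times n$ weight matrix of a \mbox{type-$1$} QC LDPC code $\mathcal C$ has $n>m$ and column weights $1\le l_1\le\cdots\le l_n$. Take any integer $k$ with $1\le k\le m$, and let $\ell$ be the arithmetic mean of $l_2,\ldots,l_{m+1-k}$ \textup(for $k=m$ read $\ell^{m-k}=1$\textup). Then
\begin{equation}\label{bound}
D(\mathcal C)\le(m+1)\,k!\,\ell^{m-k}.
\end{equation}
\end{theorem}
\begin{proof}
Multiply out $q_j$ from left to right, choosing one monomial from each of its $r-1$ factors and never repeating a variable $z_i$. The $t$-th factor is $v_t$ or $v_{t+1}$, so it offers at most $l_{t+1}$ choices. It also offers at most $m+1-t$ choices, since it has at most one monomial for each $z_i$ and $t-1$ of these variables are already used. Therefore
\begin{align*}
\|q_j\|&\le\prod_{t=1}^{r-1}\min\{l_{t+1},\,m+1-t\}\\
&\le\prod_{t=1}^{m}\min\{l_{t+1},\,m+1-t\}\\
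&\le l_2\cdots l_{m+1-k}\cdot k!\;\le\;k!\,\ell^{m-k}.
\end{align*}
The second inequality holds as $r-1\le m$ and each minimum is at least $1$. In the third we use $l_{t+1}$ for $t\le m-k$ and $m+1-t$ for the other $k$ values of $t$. The fourth is the inequality of arithmetic and geometric means. Since $r\le m+1$, Lemma~\ref{CW} gives (\ref{bound}).
\end{proof}

\begin{remark}\label{rem_full}
Theorem~2 of \textup{\cite{FR}} is obtained by taking the largest $k\le m$ with $l_{m+2-k}\ge k$. Our two explicit assumptions are implicit there. The condition $n>m$ is needed for $l_{m+1}$ to be defined. If there is a zero column, then $D(\mathcal C)=1$, so \textup{(\ref{bound})} is trivial when its right-hand side is at least $1$ and false otherwise. The latter happens for $m=3$ and column weights $0,0,0,1$, where $k=1$ and $\ell=0$. Thus every case in which the bound is true is covered.
\end{remark}

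\begin{remark}
The coefficient of $z_I$ in $q_j$, $|I|=r-1$, is a minor of $\mathbf H(x)$. So our codewords are of the same kind as those of \textup{\cite{MD,SV,FR}}, and for $r=m+1$ we recover the word of \textup{\cite[Lemma~6]{SV}}. The saving is in the argument. The choice of $r$ replaces the search for a non-zero minor of the largest order. Equation \textup{(\ref{leibniz})} replaces the cofactor expansions and treats the rows inside and outside $I$ alike. One weight estimate serves for all $r$.
\end{remark}

\begin{remark}
Lemma~\ref{CW} does not depend on the type of the code. For a \mbox{type-$w$} code each $v_j$ has at most $w$ monomials for each $z_i$, so $m+1-t$ becomes $w(m+1-t)$ in the count above. With the other assumptions of Theorem~\ref{main} unchanged, this gives
\[
D(\mathcal C)\le(m+1)\,w^k\,k!\,\ell^{m-k}.
\]
\end{remark}

\begin{remark}
The other bound of \textup{\cite{FR}} for \mbox{type-$1$} codes is $D(\mathcal C)\le ds$, where $d$ is the minimum distance of the code with parity-check matrix $\mathbf H^{(W)}$. The proof given there is already immediate: repeat each symbol of a codeword of weight $d$ exactly $s$ times, and use the fact that permutation matrices fix the all-one vector.
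\end{remark}

\section{Conclusion}
For binary \mbox{type-$1$} QC LDPC codes with $n>m$ and no zero column, the Frolov--Rybin bound follows from the product rule and one count of monomials. Stopping at the first vanishing product guarantees a non-zero codeword, so no degenerate case arises.

\end{document}
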